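# Influence Functions of Robust Principal Components at Elliptical Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Croux and Haesbroeck (2000) found the influence functions of the eigenvalues and eigenvectors of an affine equivariant, Fisher consistent scatter functional which itself has an influence function. Their theorem concerns a normal model with distinct eigenvalues. This note gives a short, self-contained proof, valid for any simple eigenvalue at an elliptical model. By symmetry, a point mass changes the scatter matrix by exactly a scale factor and a term of rank at most one. The existence and the values of both influence functions are then read from one scalar equation. The corresponding theorem for correlation matrices follows in the same way.

*Key words:* Affine equivariance; Influence function; Principal component analysis; Rank-one modification.

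## 1 Introduction

Principal component analysis (PCA) can be protected against outliers by extracting the components from a robust scatter matrix. The remaining effect of a single outlier is described by the influence functions of the eigenvalues and eigenvectors. These were studied by Critchley (1985) for the classical covariance matrix and by Jaupi and Saporta (1993) for M-estimators. Theorem 1 of Croux and Haesbroeck (2000) gives them, at a normal model with distinct eigenvalues, for every affine equivariant and Fisher consistent scatter functional having an influence function.

The original proof, which is the simplest earlier one known to me, rests on two general results. The first describes equivariant matrix-valued influence functions at spherical distributions, and is quoted from Hampel et al (1986, page 276). The second is a perturbation lemma in the manner of Sibson (1979), obtained by differentiating the eigenvector equation. This step presupposes that eigenvalues and eigenvectors are differentiable. That fact is true but needs its own proof, usually by the implicit function theorem or by contour integration (see Greenbaum, Li and Overton 2019).

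Neither general result is needed if symmetry is used *before* the amount of contamination tends to zero. The contaminated scatter matrix is then seen to be exactly of the form

$$a\{\Sigma+\tau(x-\mu)(x-\mu)^t\}.$$

The theorem follows on dividing the eigenvector equation of this matrix by the amount of contamination. No eigenvector is assumed to be differentiable, and nothing deeper than the spectral theorem for symmetric matrices is used.

Both ingredients have precedents. Sign changes and permutations are a standard way to constrain an equivariant scatter matrix (Dümbgen, Pauly and Schweizer 2015, Lemma 2.4). Calculations with a point mass of fixed size are familiar from bias studies of particular estimators (Maronna and Yohai 1995, Zuo and Cui 2005). The coordinate form of the eigenvector equation is the starting point of the theory of rank-one modifications (Golub 1973, Bunch, Nielsen and Sorensen 1978). The contribution of this note is to combine them into a short and complete proof. The formulas are those of Croux and Haesbroeck, who also remarked that they extend to elliptical models.

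Section 2 states the rank-one identity and the main theorem, and Section 3 treats the correlation matrix. Section 4 concludes. The proofs are in the Appendix.

## 2 Components of a Robust Covariance Matrix

Let $F_0$ be a distribution on $\mathbb R^p$ which is invariant under orthogonal maps. Let $F$ be the distribution of $\mu+\Sigma^{1/2}U$, where $U\sim F_0$ and $\Sigma$ is symmetric and positive definite. The choice $F_0=N_p(0,I)$ gives $F=N_p(\mu,\Sigma)$. With $\Delta_x$ the point mass at $x$, put

$$F_{\varepsilon,x}=(1-\varepsilon)F+\varepsilon\Delta_x,\qquad \mathrm{IF}(x,T;F)=\lim_{\varepsilon\downarrow0}\frac{T(F_{\varepsilon,x})-T(F)}{\varepsilon},$$

and abbreviate

$$y=x-\mu,\qquad d=d(x)=(y^t\Sigma^{-1}y)^{1/2}.$$

A scatter functional $C$ assigns a symmetric positive definite matrix to each distribution in its domain. The domain is taken to be closed under nonsingular affine maps and to contain, for each $x$, the distributions $F_{\varepsilon,x}$ with $\varepsilon\ge0$ small enough. The assumptions on $C$, in force throughout, are those of Croux and Haesbroeck:

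1. *Affine equivariance:* $C(AX+b)=AC(X)A^t$ for all nonsingular $A$ and all $b$, where $C(X)$ is the value of $C$ at the distribution of $X$.
2. *Fisher consistency:* $C(F)=\Sigma$.
3. *Existence of the influence function:* $\mathrm{IF}(x,C;F)$ exists for every $x$.

**Lemma 1.** *There are numbers $a>0$ and $\tau$, depending on $(\varepsilon,x)$ only through $(\varepsilon,d)$, such that*

$$C(F_{\varepsilon,x})=a\,(\Sigma+\tau\,yy^t). \tag{2.1}$$

*As $\varepsilon\downarrow0$, they satisfy*

$$\tau=\alpha_C(d)\,\varepsilon+o(\varepsilon),\qquad a=1-\beta_C(d)\,\varepsilon+o(\varepsilon) \tag{2.2}$$

*for some functions $\alpha_C,\beta_C:[0,\infty)\to\mathbb R$.*

Inserting (2.2) into (2.1) gives

$$\mathrm{IF}(x,C;F)=\alpha_C(d)\,yy^t-\beta_C(d)\,\Sigma, \tag{2.3}$$

which is the relation by which Croux and Haesbroeck introduce $\alpha_C$ and $\beta_C$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_1,\dots,v_p$. Denote by $\lambda_{C,j}(G)$ the $j$th largest eigenvalue of $C(G)$, and by $v_{C,j}(G)$ any corresponding unit eigenvector with $v_j^tv_{C,j}(G)\ge0$. This sign convention is no restriction, since every choice tending to $v_j$ satisfies it eventually.

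**Theorem 1** (Croux and Haesbroeck). *Let $F$ be elliptical as above, let $C$ satisfy assumptions 1–3, and put $z_k=v_k^t(x-\mu)$. If $\lambda_j$ is a simple eigenvalue of $\Sigma$, then the influence functions of $\lambda_{C,j}$ and $v_{C,j}$ exist at every $x$, and*

$$\mathrm{IF}(x,\lambda_{C,j};F)=\alpha_C(d)\,z_j^2-\beta_C(d)\,\lambda_j, \tag{2.4}$$

$$\mathrm{IF}(x,v_{C,j};F)=\alpha_C(d)\sum_{k\ne j}\frac{z_kz_j}{\lambda_j-\lambda_k}\,v_k. \tag{2.5}$$

The original statement is the case where $F$ is normal and all eigenvalues are simple. The right-hand sides involve $\alpha_C$ and $\beta_C$ only through the entries of the matrix (2.3) in the basis $v_1,\dots,v_p$. The theorem therefore holds for every pair of functions satisfying (2.3).

The number $\tau$ has a direct interpretation. At a normal $F$, the classical covariance matrix satisfies

$$\mathrm{Cov}(F_{s,x})=(1-s)(\Sigma+s\,yy^t),\qquad 0\le s<1 .$$

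Hence, whenever $0\le\tau<1$, the principal axes of $C$ under contamination of size $\varepsilon$ are exactly the classical axes under contamination of size $\tau$. The weight $\alpha_C(d)$ in (2.5) is the limiting ratio $\tau/\varepsilon$ of these two sizes.

## 3 Components of a Robust Correlation Matrix

For a square matrix $B$, let $B_D$ be its diagonal part. The correlation functional associated with $C$ is $R=C_D^{-1/2}CC_D^{-1/2}$, and its value at $F$ is $P=\Sigma_D^{-1/2}\Sigma\Sigma_D^{-1/2}$. In this section, $\lambda_k$ and $v_k$ are the ordered eigenvalues and orthonormal eigenvectors of $P$. The functionals $\lambda_{R,j}$ and $v_{R,j}$ are defined as in Section 2. Put

$$\tilde x=\Sigma_D^{-1/2}(x-\mu),\qquad D=\mathrm{diag}(\tilde x_1^2,\dots,\tilde x_p^2),\qquad \tilde z_k=v_k^t\tilde x .$$

The factor $a$ in (2.1) cancels from $R$, so $\beta_C$ does not appear in the next result.

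**Theorem 2** (Croux and Haesbroeck). *Let $F$ and $C$ be as in Theorem 1. If $\lambda_j$ is a simple eigenvalue of $P$, then the influence functions of $\lambda_{R,j}$ and $v_{R,j}$ exist at every $x$, and*

$$\mathrm{IF}(x,\lambda_{R,j};F)=\alpha_C(d)\,\{\tilde z_j^2-\lambda_j\,v_j^tDv_j\}, \tag{3.1}$$

$$\mathrm{IF}(x,v_{R,j};F)=\alpha_C(d)\sum_{k\ne j}\Big(\tilde z_k\tilde z_j-\frac{\lambda_k+\lambda_j}{2}\,v_k^tDv_j\Big)\frac{v_k}{\lambda_j-\lambda_k}. \tag{3.2}$$

Here too any $\alpha_C$ satisfying (2.3) may be used. Its value is unique unless $p=1$ or $x=\mu$, and in those cases both right-hand sides vanish.

## 4 Conclusion

At an elliptical model, an affine equivariant scatter functional responds to a point mass through two numbers. The number $a$ rescales the eigenvalues and accounts for $\beta_C$. The number $\tau$ is the size of a rank-one modification and accounts for $\alpha_C$. This exact description makes a general perturbation lemma unnecessary and yields the existence of the influence functions along with their values. It does not compute $\alpha_C$ and $\beta_C$ for a given estimator, which remains a separate task, as in the original treatment.

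## 5 Appendix

**Proof of Lemma 1.** Let $e_1$ be the first coordinate vector. Choose an orthogonal $\Gamma$ with $\Gamma(de_1)=\Sigma^{-1/2}y$, and put $A=\Sigma^{1/2}\Gamma$. Then $AA^t=\Sigma$ and $A(de_1)=y$, and the map $u\mapsto\mu+Au$ carries

$$G=(1-\varepsilon)F_0+\varepsilon\Delta_{de_1}$$

to $F_{\varepsilon,x}$. The distribution $G$ depends only on $(\varepsilon,d)$. It is invariant under sign changes and permutations of the last $p-1$ coordinates. By equivariance, the sign changes make $C(G)$ diagonal, and the permutations give

$$C(G)=\mathrm{diag}(c,a,\dots,a),\qquad a,c>0.$$

(For $p=1$, set $a=c$.) If $d>0$, put $\tau=(c/a-1)/d^2$. If $d=0$, all $p$ coordinates may be permuted, so that $c=a$; put $\tau=0$. In both cases

$$C(F_{\varepsilon,x})=AC(G)A^t=aA(I+\tau d^2e_1e_1^t)A^t=a(\Sigma+\tau yy^t).$$

Since $A$ does not depend on $\varepsilon$, assumptions 2 and 3 show that $C(G)$ equals $I$ at $\varepsilon=0$ and has a right derivative there. Thus $a$ and $\tau$ start at $1$ and $0$ and have right derivatives. Calling these $-\beta_C(d)$ and $\alpha_C(d)$ gives (2.2). $\square$

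**Proof of Theorem 1.** By (2.1), $\lambda_{C,j}(F_{\varepsilon,x})=a\ell$, where $\ell$ is the $j$th largest eigenvalue of $\Sigma+\tau yy^t$, and $w=v_{C,j}(F_{\varepsilon,x})$ is a unit eigenvector for $\ell$. Since $\tau\to0$, one has $\ell\to\lambda_j$. (The ordered list of eigenvalues is bounded, and each of its limit points $m_1\ge\dots\ge m_p$ satisfies $\prod_k(s-m_k)=\det(sI-\Sigma)$ for all $s$, so $m_k=\lambda_k$.)

In the coordinates $w_k=v_k^tw$, the equation $(\Sigma+\tau yy^t)w=\ell w$ reads

$$(\ell-\lambda_k)\,w_k=\tau\,z_k\,(y^tw),\qquad k=1,\dots,p. \tag{5.1}$$

The right-hand side is $O(\varepsilon)$. For $k\neq j$ the factor $\ell-\lambda_k$ has a nonzero limit, so $w_k=O(\varepsilon)$. Consequently

$$w_j=\Big(1-\sum_{k\ne j}w_k^2\Big)^{1/2}=1+O(\varepsilon^2),\qquad y^tw\to z_j .$$

Now divide (5.1) by $\varepsilon$ and use $\tau/\varepsilon\to\alpha_C(d)$. The cases $k=j$ and $k\ne j$ give

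$$\frac{\ell-\lambda_j}{\varepsilon}\to\alpha_C(d)\,z_j^2,\qquad \frac{w_k}{\varepsilon}\to\alpha_C(d)\,\frac{z_kz_j}{\lambda_j-\lambda_k}.$$

The first limit, with $(a-1)/\varepsilon\to-\beta_C(d)$, is (2.4). The second, with $(w_j-1)/\varepsilon\to0$, is (2.5). $\square$

**Proof of Theorem 2.** By (2.1), $R(F_{\varepsilon,x})$ is the correlation matrix of $P+\tau\tilde x\tilde x^t$, whose diagonal part is $I+\tau D$. Hence

$$R(F_{\varepsilon,x})=(I+\tau D)^{-1/2}(P+\tau\tilde x\tilde x^t)(I+\tau D)^{-1/2}=P+\tau H+O(\varepsilon^2),$$

where $H=\tilde x\tilde x^t-\tfrac12(DP+PD)$. Put $\ell=\lambda_{R,j}(F_{\varepsilon,x})$, $w=v_{R,j}(F_{\varepsilon,x})$ and $w_k=v_k^tw$. As before $\ell\to\lambda_j$, and (5.1) is replaced by

$$(\ell-\lambda_k)\,w_k=\tau\,v_k^tHw+O(\varepsilon^2).$$

This again gives $w_k=O(\varepsilon)$ for $k\ne j$, so that $w_j=1+O(\varepsilon^2)$ and $w\to v_j$. Division by $\varepsilon$ yields

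$$\frac{\ell-\lambda_j}{\varepsilon}\to\alpha_C(d)\,v_j^tHv_j,\qquad \frac{w_k}{\varepsilon}\to\alpha_C(d)\,\frac{v_k^tHv_j}{\lambda_j-\lambda_k}\quad(k\ne j).$$

Since $v_k^tHv_j=\tilde z_k\tilde z_j-\tfrac12(\lambda_k+\lambda_j)\,v_k^tDv_j$, formulas (3.1) and (3.2) follow. $\square$
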